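# Going Beyond Generic Features: Ties, Chance and the Sample Complexity of Nonlinear RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning (RL) with nonlinear function approximation usually require bounded eluder dimension, completeness, coverage, or a simulator. We study online RL with continuous actions and none of these assumptions. The optimal Q-function lies in a known class, which may depend on the state through an arbitrary deep network but is analytic or polynomial in the action. Concavity is not assumed.

For deterministic systems and a class of algebraic dimension $D$, we find an optimal policy in $D+H$ episodes, where $H$ is the horizon. This holds for every value of the true weights and is optimal up to a constant.

For noisy rewards and stochastic transitions, we consider classes $\mathcal F$ of degree $p$ in the action. Suppose that trajectories contain at most $c$ significantly random transitions, and that near-optimal play meets at most $t$ near-ties between them. Then $\mathrm{poly}^{\,p(t+1)(c+1)}\log|\mathcal F|/\epsilon^2$ episodes suffice. A lower bound matches this exponent up to a constant factor.

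## 1 Introduction

In deep RL for control, an agent fits a network $Q(s,a)$ with a continuous action $a$, using only trajectories that it collects itself. The general theory of RL says little about this regime. Its guarantees require a small eluder dimension, Bellman rank or coverage coefficient [RV13, JKA+17, JLM21, XFB+23], and the first of these is exponentially large for a single ReLU neuron [DYM21]. Some additional structure is needed, because realizability of $Q^*$ is insufficient even for linear classes [WAS21].

Huang, Huang, Kakade, Lee, Lei, Wang and Yang [HHK+21] found such structure in algebraic geometry. When $Q^*$ belongs to a family of polynomials, they learn it with a number of samples linear in the algebraic dimension of the family. Their theorem has three restrictions, each of which they leave to future work.

First, transitions must be deterministic and rewards exact. Second, in the online setting, the features available at every state must fill a set of positive measure in $\mathbb R^d$. This fails whenever the features are Lipschitz functions of fewer than $d$ controls. Third, the method recovers $Q^*$ everywhere, which is out of reach for general deep networks. These restrictions lead to the following question:

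> *When $Q^*$ is realizable and depends algebraically on the action, what determines the sample complexity of online RL?*

We show that without noise the answer is $D+H$. With noise, two things cause exponential cost. One is a *tie*, a state at which well-separated actions are almost equally good. The other is a *chance state*, at which the transition noticeably randomizes the optimal value. A long horizon, non-concavity, irregular dynamics and a large eluder dimension cause no exponential cost by themselves.

Our algorithms do not recover $Q^*$ globally. They use the Bellman equation in the way that the sum-check protocol [LFKN92] uses a recursive identity. A candidate that is wrong somewhere at the current state is also wrong at a random action. It must then either violate the Bellman equation or be wrong at the next state. Since no error remains after the last step, a violation must appear. The main technical task is to keep the error from shrinking exponentially along the way.

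### 1.1 Summary of our results

Table 1 lists our bounds. All of them concern online RL under realizability.

| Setting | Dependence on the action | Upper bound | Lower bound |
|---|---|---|---|
| Deterministic, exact rewards | analytic | $D+H$ (Theorem 3.4) | $\Omega(D+H)$ (Proposition 3.5) |
| Deterministic, $\tilde O(pH)$-bit rewards | degree $p$ | $\tilde O(H\log\lvert\mathcal F\rvert)$ (Theorem 3.6) | |
| Noisy rewards, $t$ ties, $c$ chance states | degree $p$ | $\Lambda^{O(p(t+1)(c+1))}\log\lvert\mathcal F\rvert/\epsilon^2$ (Theorem 4.4) | $m^{\Omega(p(t+1)(c+1))}$ (Theorem 4.6) |

*Table 1: Number of episodes needed to find an optimal or $\epsilon$-optimal policy.*

A few comments explain the table.

- The action dimension is $m$. We write $\Lambda=2mpH/\mu$, where $\mu$ is the margin that defines a tie. The last lower bound holds for $p\ge3$, $(t,c)\ne(0,0)$ and large $m$.
- $D$ is the dimension of the whole class. If each level has its own family of dimension $D_0$, the first row gives $(D_0+1)H$. The bound of [HHK+21] is $2D_0H$ and requires polynomials and positive-measure features.
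- For a Lipschitz class with $D$ bounded parameters, $\log|\mathcal F|$ can be replaced by $D$ times the logarithm of the required precision. The dimension of the state enters only through $D$.
- The results concern sample complexity. We do not claim that the algorithms run in polynomial time.

### 1.2 Related Work

**Deterministic RL.** Under realizability, [WV17] and [DLMW20] obtain bounds linear in the eluder dimension. For linear $Q^*$ with a gap, [DLWZ19] allows transitions with low variance. Recent efficient algorithms for deterministic dynamics assume realizability of every $Q^\pi$ [KZW26] or linear Bellman completeness [MRO26]. The closest predecessor of Theorem 3.4 is [HHK+21]. The idea that generic experiments cut the dimension of a parameter set also appears in [Son02].

**General Function Approximation.** Bellman rank and its relatives [JKA+17, JLM21] and coverability [XFB+23] restrict the state distributions that policies can produce, or the way errors transfer between them. Realizability suffices under coverability if the agent can reset to earlier states [MFR24]. Without such conditions, a reward can be hidden in a binary tree [KAL16]. A constant gap does not prevent exponential lower bounds online [WWK21]. Our lower bounds adapt the tree construction. Our pairwise comparison of candidates is in the spirit of [XJ21].

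**Continuous Actions.** The algorithm of [DYM21] acts greedily for the average prediction of an online learner, as ours does. It finds local optima with a realizable model class. Curvature and stability yield fast rates under a covariate-shift condition in [DW24]. Heavy-tailed policies are studied for policy search in [BPZ+21]. We use heavy tails through a one-sided version of a classical fact: Riesz kernels are superharmonic for transient stable processes [Lan72].

## 2 Preliminaries

We consider an episodic MDP with horizon $H$, an arbitrary state space and an action set $\mathcal A$. The initial state is drawn from a fixed distribution. At step $h$ the agent sees $s_h$, plays $a_h$, and receives a reward $r_h\in[-1,1]$ and a state $s_{h+1}$. The law of $(r_h,s_{h+1})$ depends only on $(h,s_h,a_h)$. The agent can only run whole episodes.

We call the MDP *deterministic* if its initial state, transitions and rewards are all deterministic. Throughout, maxima are attained and selections are measurable.

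Let $Q^*$ and $V^*$ be the optimal value functions, and let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q^*_h(s,a)$. The suboptimality of a policy is

$$\mathrm{sub}(\pi)=\mathbb E[V_1^*(s_1)-V_1^\pi(s_1)]=\mathbb E_\pi\sum_{h=1}^H\mathrm{gap}_h(s_h,a_h).\tag{1}$$

### 2.1 Function approximation

A candidate is a sequence $f=(f_1,\dots,f_H)$ of functions of $(s,a)$. Put $V^f_h(s)=\max_af_h(s,a)$ and $V^f_{H+1}=0$. Along a trajectory, the agent observes the temporal differences

$$\delta^f_h=f_h(s_h,a_h)-r_h-V^f_{h+1}(s_{h+1}).$$

We write $\delta_h^*$ when $f=Q^*$. This variable has mean zero given the past and $(s_h,a_h)$.

The analysis uses two unobserved errors. The first is a function of the action and the second is a number:

$$\Delta^f_h=f_h(s_h,\cdot)-Q^*_h(s_h,\cdot),\qquad X^f_h=V^f_h(s_h)-V^*_h(s_h).$$

Both are zero at $h=H+1$. Writing $\|q\|$ for $\sup_{\mathcal A}|q|$, we have

$$|X_h^f|\le\|\Delta_h^f\|,\qquad \delta^f_h-\delta^*_h=\Delta^f_h(a_h)-X^f_{h+1}.\tag{2}$$

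Our quantitative results use the following assumption.

**Assumption 2.1 (Polynomial realizability in the action).** The set $\mathcal A\subset\mathbb R^m$ is compact and convex and contains a Euclidean ball of radius 1. The agent knows a finite class $\mathcal F$. For every $f\in\mathcal F\cup\{Q^*\}$ and every $(h,s)$, the function $f_h(s,\cdot)$ is a polynomial of degree at most $p\ge1$ with values in $[0,1]$ on $\mathcal A$. Some $g^\circ\in\mathcal F$ is within $\zeta$ of $Q^*$ in the uniform norm.

An infinite class is handled by taking $\mathcal F$ to be a $\zeta$-net of it.

**Example 2.2.** The coefficients of $f_h(s,\cdot)$ may be computed from $s$ by any network. The case $p=2$ contains normalized advantage functions [GLSL16]. Another example is a rank-$k$ polynomial of degree $p$ in features $\phi(s,a)\in\mathbb R^d$ that are affine in $a$ and arbitrary in $s$. This is the class of [HHK+21] without the positive-measure condition.

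**Notation.** We write $[H]=\{1,\dots,H\}$ and use $|\cdot|$ for the Euclidean norm. We set $\mathrm{sign}(0)=0$ and $0^{-\gamma}=\infty$. Constants in $O(\cdot)$ are absolute.

## 3 Neural Function Approximation in Deterministic Systems

### 3.1 Warmup: exact rewards

Let $\{Q^\theta:\theta\in\Theta\}$ be a parametric class containing $Q^*=Q^{\theta^*}$. In this subsection we replace Assumption 2.1 by two qualitative conditions.

**Assumption 3.1 (Algebraic dimension).** The set $\Theta\subset\mathbb R^n$ is definable in an o-minimal expansion of the real field and has dimension $D$. For each fixed $(h,s,a)$, the maps $\theta\mapsto Q_h^\theta(s,a)$ and $\theta\mapsto V_h^\theta(s)$ are definable in the same structure.

**Assumption 3.2 (Identity property).** For each $(h,s)$ the agent knows a distribution $\nu_{h,s}$ on $\mathcal A$ with the following property. If the functions $Q^\theta_h(s,\cdot)$ and $Q^{\theta'}_h(s,\cdot)$ are distinct, they differ at $\nu_{h,s}$-almost every action.

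**Example 3.3.** Let $\mathcal A$ be a ball or a box. Consider a network of any depth with $D$ weights and polynomial, tanh, sigmoid, softplus or softmax nonlinearities. Allow ReLU units wherever their input does not depend on $a$. Assumption 3.1 holds because the real exponential field is o-minimal [Wil96]. Assumption 3.2 holds for uniform $\nu_{h,s}$, because the network is analytic in $a$.

Algorithm 1 fixes the actions of an optimal path one at a time. It trusts a parameter once that parameter and all of its surviving neighbors have predicted a fresh trajectory.

> **Algorithm 1: Learning with exact rewards**
>
> 1. Set $Z\leftarrow\Theta$ and $h\leftarrow1$.
> 2. While $h\le H$:
>    - Replay $\hat a_1,\dots,\hat a_{h-1}$ to reach $s_h$. Then play $a_j\sim\nu_{j,s_j}$ for $j=h,\dots,H$.
>    - Let $Z'=\{\theta\in Z:\delta^\theta_j=0\text{ for }j=h,\dots,H\}$.
>    - If $Z'$ has an interior point $\hat\theta$ relative to $Z$, choose $\hat a_h\in\arg\max_aQ_h^{\hat\theta}(s_h,a)$ and increase $h$ by one.
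>    - Set $Z\leftarrow Z'$.
> 3. Return $\hat a_1,\dots,\hat a_H$.

**Theorem 3.4.** In every deterministic MDP satisfying Assumptions 3.1 and 3.2, Algorithm 1 stops after at most $D+H$ episodes. Almost surely, it returns an optimal policy.

Each episode either certifies one action or lowers the dimension of $Z$. The proof is in Appendix A.1. The $\Omega(d^p)$ lower bound of [HHK+21] does not contradict the theorem. Its hard state maps a continuum of actions to finitely many features, and Assumption 3.2 fails there.

Both terms of our bound are needed.

**Proposition 3.5.** Let $D\ge2$. Suppose an algorithm finds an optimal policy with probability at least $1/2$ on all instances of Theorem 3.4 of dimension at most $D$. Then it uses at least $\max\{D,H/4-1\}$ episodes in the worst case.

### 3.2 Rewards of finite precision

For polynomial classes, exact arithmetic is unnecessary.

**Theorem 3.6.** Consider a deterministic MDP satisfying Assumption 2.1, in which each reward is observed with an arbitrary error of at most $\zeta$. There is an algorithm that uses $H\lceil\log_2(H|\mathcal F|/\rho)\rceil$ episodes and, with probability at least $1-\rho$, returns a policy with

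$$\mathrm{sub}(\hat\pi)\le16H(8mH)^{pH}\zeta.$$

Thus $O(pH\log(2mH)+\log(1/\epsilon))$ bits per reward suffice. Reaching this precision by averaging random rewards would take exponentially many samples. The next section determines when that cost can be avoided.

## 4 Polynomial Realizability with Noise

We now allow random rewards, transitions and initial states. Fix $\mu\in(0,1]$.

**Definition 4.1 (Tie).** A pair $(h,s)$ is a *tie* if there is no $a^*\in\mathcal A$ such that $\mathrm{gap}_h(s,a)\ge\mu|a-a^*|^2$ for all $a\in\mathcal A$.

The absence of a tie is the continuous analogue of an optimality gap. It permits any number of suboptimal local maxima.

**Assumption 4.2 (Ties and chance).** Some pairs $(h,s)$ are marked as *chance states*, and the agent sees the mark. At every unmarked state and for every action,

$$\mathbb E_{s_{h+1}}\big|\mathbb E[\delta^*_h\mid s_h,a_h,s_{h+1}]\big|\le\zeta.\tag{3}$$

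Under every policy, the following hold almost surely.

1. A trajectory contains at most $c$ chance states.
2. Any run of consecutive unmarked steps whose actions all have gap at most $\mu$ contains at most $t$ ties.

A deterministic transition satisfies (3) with $\zeta=0$, whatever the reward noise. Condition (3) also permits transition noise that has little effect on the reward and the optimal value. Transitions at chance states are unrestricted. Every MDP therefore satisfies the assumption for some $t,c\le H$.

Only ties met by near-optimal play are counted. The next example shows why this matters.

**Example 4.3.** Let states and actions lie in $[-1,1]$ and let $s_{h+1}=a_h$. Choose the rewards so that $Q_h^*(s,a)=(a+s)^2/4$, which is convex in $a$. For $\mu=1/8$, every tie has $|s|<1/2$, and every action with gap at most $\mu$ has $|a|\ge1/2$. Hence $t=1$, although a trajectory can stay at the tie $s=0$ for all $H$ steps.

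Algorithm 2 keeps weights on the candidates and explores around the greedy action of their average. Let $Z$ be a Pareto variable with $\mathbb P(Z>z)=z^{-1/4}$ for $z\ge1$, conditioned on $Z\le(H+1)^4$. Let $b$ be independent and uniform on $\mathcal A$. For a center $\bar a\in\mathcal A$, let $\nu(\bar a)$ be the law of

$$\bar a+\sigma Z\,(b-\bar a).$$

The parameters $\sigma,\alpha,\lambda$ are specified in Appendix B.

> **Algorithm 2: Learning with noise**
>
> 1. Let $w_1$ be uniform on $\mathcal F$.
> 2. For $n=1,\dots,N$:
>    - Let $\pi^n_h(s)\in\arg\max_a\sum_fw_n(f)f_h(s,a)$.
>    - Draw $h_0$ uniformly from $[H]$. Follow $\pi^n$ before step $h_0$, and play $a_h\sim\nu(\pi^n_h(s_h))$ for $h\ge h_0$.
>    - For $f,g\in\mathcal F$, set $\chi_h(f,g)=\mathrm{sign}(f_h(s_h,a_h)-g_h(s_h,a_h))$ at chance states. Elsewhere set $\chi_h(f,g)=\mathrm{sign}(\delta^f_h-\delta^g_h)$.
>    - Let $j_h$ be the number of chance states among steps $h_0,\dots,h-1$, and compute
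>    $$U_n(f,g)=\sum_{h=h_0}^H\alpha^{c-j_h}\chi_h(f,g)\,(\delta_h^f+\delta_h^g).$$
>    - Set $w_{n+1}(g)\propto w_n(g)\exp\big(\lambda\sum_fw_n(f)U_n(f,g)\big)$.
> 3. Return a uniformly random policy $\hat\pi$ from $\pi^1,\dots,\pi^N$.

**Theorem 4.4.** (Informal) Let $\Lambda=2mpH/\mu$. Under Assumptions 2.1 and 4.2, Algorithm 2 satisfies

$$\mathbb E\,\mathrm{sub}(\hat\pi)\le\Lambda^{O(p(t+1)(c+1))}\Big(\zeta+\sqrt{\log|\mathcal F|/N}\Big).$$

Appendix B gives the formal statement and its proof, which has three parts.

First, we follow a negative moment of a candidate's error. Suppose the state is not a tie and the center is nearly optimal. Then this moment grows by only a factor $1+O(1/H)$, plus a polynomial additive term. The heavy tail of $Z$ is used here: the chance of landing near a root of the error is offset by the chance of jumping far beyond it.

Second, the center need not be nearly optimal. When it is not, the candidates have a large average error at that state. We restart the argument at the last such state.

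Third, the error is carried across a chance state in expectation. The score $U_n$ tests this from a single transition, so no state has to be visited twice. The score is antisymmetric, and the regret bound for exponential weights [FS97] completes the proof.

**Remark 4.5.** Consider the rank-$k$ polynomials of Example 2.2, with polynomially bounded weights and features. For fixed $p,t,c$, Theorem 4.4 gives $\tilde O(dk)\cdot\mathrm{poly}(m,H,1/\mu)/\epsilon^2$ episodes. The linear dependence on algebraic dimension found in [HHK+21] therefore survives noise, without a simulator or positive-measure features.

### 4.1 Necessity of the Dependence on Ties and Chance

Let $\mathcal A$ be the unit ball of $\mathbb R^m$, let $m\ge p\ge2$, and set $B=2(m/p)^{\lfloor(p-1)/2\rfloor}$.

**Theorem 4.6.** There are two families of MDPs satisfying Assumptions 2.1 and 4.2, with $\zeta=0$ and $\log_2|\mathcal F|\le mH$, that have the following properties. In both, $N$ is the number of episodes used by any algorithm whose expected suboptimality is at most $1/10$ on the whole family.

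1. For any $(t,c)\ne(0,0)$, the first family has horizon $H=(t+1)(c+1)-1$ and $\mu=1$. It requires $N+1\ge B^H/2$.
2. For any $H\ge2$, the second family has exact rewards, $c=H-1$, and no ties at $\mu=1/(10H)$. It requires $N+1\ge B^{H-1}/2$.

If $p\ge3$ and $m\ge(pH)^2$, the first family has $\Lambda\le m^2$ and requires $N+1\ge m^{p(t+1)(c+1)/16}$. The exponent in Theorem 4.4 is therefore optimal up to a constant factor. The second family shows that exact rewards and a margin together do not suffice under unrestricted stochastic transitions.

## 5 Conclusions

Regularity in the action can replace the usual structural assumptions on the state. In deterministic systems, analytic dependence on the action gives the optimal bound of $D+H$ episodes for networks of any depth. With noise and polynomial dependence on the action, the worst-case exponent is determined by the degree, the ties and the chance states.

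Several questions remain. Our noisy guarantee does not cover networks that are analytic but not polynomial in the action. It also requires the chance states to be marked. Finally, both algorithms search over the whole class, and we do not know whether they can be implemented with a regression oracle.

## Appendix A. Omitted Proofs in Section 3

### A.1 Proof of Theorem 3.4

In a deterministic MDP every $\delta_j^*$ is zero. Hence $Z$ always contains $\theta^*$. It is definable by Assumption 3.1.

*Number of episodes.* Exactly $H$ episodes increase $h$. In any other episode $Z'$ has empty interior in $Z$, so $\dim Z'<\dim Z$ by Claim D.1. The dimension never increases and $Z$ is never empty. There are therefore at most $D$ such episodes.

*Correctness.* Condition on the history up to $s_h$ in some episode, and let $W=\{\theta\in Z:\Delta^\theta_h\not\equiv0\}$.

Fix $\theta\in W$. By Assumption 3.2, almost surely, every $j\ge h$ with $\Delta_j^\theta\not\equiv0$ has $\Delta^\theta_j(a_j)\ne0$. If also $\theta\in Z'$, then (2) gives $X^\theta_{j+1}=\Delta_j^\theta(a_j)$. Thus $\Delta_j^\theta\not\equiv0$ implies $\Delta_{j+1}^\theta\not\equiv0$. Induction from $j=h$ contradicts $\Delta^\theta_{H+1}\equiv0$. Each fixed $\theta\in W$ is therefore almost surely outside $Z'$.

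Choose a countable dense subset $W_0$ of $W$. Almost surely $W_0\cap Z'=\emptyset$. If an interior point $\hat\theta$ of $Z'$ relative to $Z$ belonged to $W$, then $Z'$ would contain a neighborhood of $\hat\theta$ in $W$, and hence a point of $W_0$. So $\hat\theta\notin W$, and $\hat a_h$ maximizes $Q_h^*(s_h,\cdot)$. By (1), the returned policy is optimal. ∎

### A.2 Proof of Proposition 3.5

*The bound $D$.* Let $\mathcal A$ and $\Theta$ be the unit ball of $\mathbb R^D$. Let $r_1=\langle\theta,a_1\rangle$, let all later rewards be zero, and draw $\theta$ uniformly.

After at most $D-1$ episodes, $\theta$ is conditionally uniform on an affine slice of the ball of positive dimension. Almost surely, this slice either is the whole ball or lies in an affine subspace that misses the origin. In both cases the unique optimal action $\theta/|\theta|$ has an atomless law. The algorithm succeeds with probability zero.

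*The bound $H/4-1$.* Let $\mathcal A=[-1,1]$. The state records which earlier actions were positive, so it is a node $v$ of a binary tree. Give each node an independent uniform sign $u(v)$, and let the reward be $u(v)a$. Then $Q_h^*(v,a)=u(v)a+H-h$. The class is finite, so it has dimension zero, and it is analytic in $a$.

The optimal path has $H$ nodes. When the agent first visits one of them, its sign is still uniform, and the agent stays on the path with probability $1/2$. Each episode therefore visits at most two new nodes of the path in expectation. Count a run of the output policy as episode $N+1$. If that policy is optimal, all $H$ nodes have been visited. By Markov's inequality, the success probability is at most $2(N+1)/H$. ∎

### A.3 Proof of Theorem 3.6

For $h=1,\dots,H$, run $n=\lceil\log_2(H|\mathcal F|/\rho)\rceil$ episodes that replay $\hat a_1,\dots,\hat a_{h-1}$ and then act uniformly at random. Choose any $f$ with $|\delta_j^f|\le3\zeta$ at every step $j\ge h$ of these episodes. Let $\hat a_h$ maximize $f_h(s_h,\cdot)$. With the observed rewards we have $|\delta_j^*|\le\zeta$, so $g^\circ$ is always a valid choice.

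Put $x=(8mH)^{-p}$. Call an episode *revealing* for $f$ if $|\Delta_j^f(a_j)|\ge x\|\Delta_j^f\|$ for all $j\ge h$. By Claim D.2, this has probability at least $1-4mHx^{1/p}=1/2$. So, with probability at least $1-\rho$, every $f$ has a revealing episode in every one of the $H$ batches.

On a revealing episode for the chosen $f$, (2) gives

$$x\|\Delta^f_j\|\le\|\Delta^f_{j+1}\|+4\zeta.$$

Iterating yields $\|\Delta_h^f\|\le8\zeta x^{-H}$. The gap of $\hat a_h$ is at most twice this quantity, and (1) completes the proof. ∎

## Appendix B. Omitted Proofs in Section 4

Set

$$\gamma=\frac1{2p},\qquad \sigma=\frac{\mu}{4p^2(H+1)^4},\qquad \beta=\mu\left(\frac{\sigma}{6p^2(128m)^p(H+1)}\right)^2,$$

$$K=8\sqrt{m/\sigma},\qquad R=K\beta^{-\gamma},\qquad \eta=\frac{(4e^3H^3RK^{t+1})^{-2p}}{H+1},$$

$$\alpha=\frac{\eta\beta}8,\qquad \lambda=\sqrt{\frac{\log|\mathcal F|}{8NH^2}}.$$

The quantities $1/\sigma$, $K$ and $R$ are at most $\Lambda^{O(1)}$, and $1/\beta\le\Lambda^{O(p)}$. Hence $1/\alpha\le\Lambda^{O(p(t+1))}$. Also $\sigma Z\le\mu/(4p^2)\le1$, so $\nu(\bar a)$ is supported on $\mathcal A$.

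**Theorem B.1 (Formal statement of Theorem 4.4).** Under Assumptions 2.1 and 4.2, Algorithm 2 with these parameters satisfies

$$\mathbb E\,\mathrm{sub}(\hat\pi)\le16H^2\alpha^{-(c+1)}\Big(\zeta+\sqrt{\log|\mathcal F|/N}\Big).$$

### B.1 One step of exploration

For a center $\bar a$, write $\mathcal A_\tau=\bar a+\tau(\mathcal A-\bar a)$. These sets increase with $\tau$.

**Lemma B.2.** Let $q$ be a polynomial of degree at most $p$, let $S=\sup_{\mathcal A_\sigma}|q|$, and let $a\sim\nu(\bar a)$. Then:

- (a) $\mathbb E|q(a)|^{-\gamma}\le(1+1/H)\,|q(\bar a)|^{-\gamma}$.
- (b) $\mathbb E|q(a)|^{-\gamma}\le4\sqrt m\,S^{-\gamma}\le K\|q\|^{-\gamma}$.
- (c) If $|a'-\bar a|\le\sigma$, then $|q(a')-q(\bar a)|\le2p^28^pS\,|a'-\bar a|/\sigma$.

*Proof.* (a) We may assume $q(\bar a)\ne0$. For fixed $b$, factor

$$q(\bar a+\sigma z(b-\bar a))=q(\bar a)\prod_i(1-z/z_i),$$

with at most $p$ nonzero complex roots $z_i$. For an unconditioned Pareto variable $Z$, Hölder's inequality and Claim D.4 give

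$$\mathbb E\prod_i|1-Z/z_i|^{-1/(2p)}\le\prod_i\big(\mathbb E|1-Z/z_i|^{-1/2}\big)^{1/p}\le1.$$

The event $Z\le(H+1)^4$ has probability $H/(H+1)$. Conditioning on it multiplies the bound by at most $1+1/H$.

(b) Given $Z$, the action is uniform on $\mathcal A_{\sigma Z}\supseteq\mathcal A_\sigma$. Claim D.2 gives

$$\mathbb P\big(|q(a)|^{-\gamma}\ge yS^{-\gamma}\big)\le\min\{1,4m/y^2\}.$$

The integral of the right side over $y>0$ is $4\sqrt m$. For the second inequality, Claim D.3 on segments starting at $\bar a$ gives $\|q\|\le(4/\sigma)^pS$.

(c) The set $\mathcal A_\sigma$ contains a ball of radius $\sigma$, say with center $o$. For a unit vector $v$, the midpoint of $o$ and $\bar a+\sigma v$ is also the midpoint of $\bar a$ and $o+\sigma v$. It therefore lies in $\mathcal A_\sigma$, and the same is true when $|v|\le1$. Claim D.3 with $\tau=1/2$ gives $|q|\le8^pS$ on the ball of radius $\sigma$ about $\bar a$. Now apply Markov's inequality from Claim D.3 on the radius through $a'$. ∎

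Call a center $\bar a$ at $(h,s)$ *good* if $\mathrm{gap}_h(s,\bar a)\le\beta$. By Claim D.3, every action drawn around a good center satisfies

$$\mathrm{gap}_h(s,a)\le\beta+2p^2\sigma(H+1)^4\le\mu.\tag{4}$$

**Lemma B.3.** Fix $f\in\mathcal F$ and a state $s_h$. Write $\Delta=\Delta_h^f$ and $X=X_h^f$, and let $a\sim\nu(\bar a)$. Then

$$\mathbb E|\Delta(a)|^{-\gamma}\le K|X|^{-\gamma}.$$

If the state is not a tie and $\bar a$ is good, then also

$$\mathbb E|\Delta(a)|^{-\gamma}\le(1+1/H)^2|X|^{-\gamma}+R.$$

*Proof.* The first bound follows from Lemma B.2(b) and (2). For the second, let $S=\sup_{\mathcal A_\sigma}|\Delta|$.

If $\|\Delta\|\ge\beta$, Lemma B.2(b) bounds the expectation by $R$. If $S\ge(16m)^p|X|$, it bounds the expectation by $|X|^{-\gamma}$. Assume that neither case holds.

Let $a^*$ be as in Definition 4.1. It maximizes $Q_h^*(s_h,\cdot)$. Let $a^f$ maximize $f_h(s_h,\cdot)$. Then $\Delta(a^*)\le X\le\Delta(a^f)$, so some $a'\in\{a^*,a^f\}$ has $|\Delta(a')|\ge|X|$.

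The gap of $a^f$ is at most $2\|\Delta\|<2\beta$, and the gap of $\bar a$ is at most $\beta$. Since the state is not a tie,

$$|a'-\bar a|\le3\sqrt{\beta/\mu}=\frac{\sigma}{2p^2(128m)^p(H+1)}.$$

Lemma B.2(c) and $S<(16m)^p|X|$ now give $|\Delta(a')-\Delta(\bar a)|\le|X|/(H+1)$. Hence $|\Delta(\bar a)|\ge\frac H{H+1}|X|$, and Lemma B.2(a) finishes the proof. ∎

### B.2 Errors persist until the next chance state

Fix an episode of Algorithm 2 and its weights $w$. Let $\mathcal H_i$ denote the history up to the observation of $s_i$, including $h_0$.

For $i\ge h_0$, let $T(i)$ be the first step at or after $i$ with a chance state, or $H$ if there is none. Define

$$e_h^f=\begin{cases}|\Delta_h^f(a_h)|&\text{at a chance state,}\\ |\Delta_h^f(a_h)-X_{h+1}^f|&\text{otherwise,}\end{cases}\qquad O_i^f=\sum_{h=i}^{T(i)}e_h^f.$$

Because $X^f_{H+1}=0$, the last term of $O_i^f$ always equals $|\Delta^f_{T(i)}(a_{T(i)})|$. Let $E_i$ be the event that the centers at steps $i+1,\dots,T(i)$ are all good.

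**Lemma B.4.** For every $f\in\mathcal F$ and $i\ge h_0$,

$$\mathbb P\big(E_i\text{ and }O_i^f<\eta\|\Delta_i^f\|\ \big|\ \mathcal H_i\big)\le\frac1{4H}.$$

*Proof.* Condition on $\mathcal H_i$ and drop the superscript $f$. Put $\vartheta=\eta\|\Delta_i\|$, which we may assume is positive.

For $h\ge i$, let $G_h$ be the event that the following hold for every $j$ with $i\le j<h$:

- step $j$ is unmarked;
- the center at step $j+1$ is good;
- $|X_{j+1}|\ge\frac H{H+1}|\Delta_j(a_j)|$.

These events decrease with $h$, and $G_h$ is determined by $\mathcal H_h$. Let $n_h$ count the ties among steps $i+1,\dots,h$. On $G_h$, steps $i+1,\dots,h-1$ are unmarked and, by (4), have gaps at most $\mu$. Assumption 4.2 then gives $n_h\le t+1$.

Define

$$\Phi_h=\mathbb E\big[\mathbf 1_{G_h}K^{-n_h}|\Delta_h(a_h)|^{-\gamma}\big].$$

Lemma B.2(b) gives $\Phi_i\le K\|\Delta_i\|^{-\gamma}$. On $G_{h+1}$ we have $|X_{h+1}|^{-\gamma}\le(1+1/H)|\Delta_h(a_h)|^{-\gamma}$. Apply Lemma B.3 conditionally on $\mathcal H_{h+1}$. At a tie, the increase in $n_{h+1}$ cancels the factor $K$. In either case,

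$$\Phi_{h+1}\le(1+1/H)^3\Phi_h+R.$$

Since $R\ge K$ and $\|\Delta_i\|\le1$, it follows that $\Phi_h\le e^3HR\|\Delta_i\|^{-\gamma}$. By Markov's inequality and the choice of $\eta$,

$$\mathbb P\big(G_h\text{ and }|\Delta_h(a_h)|<(H+1)\vartheta\big)\le e^3HRK^{t+1}\big((H+1)\eta\big)^\gamma=\frac1{4H^2}.\tag{5}$$

Now suppose that $E_i$ holds and $O_i<\vartheta$. Then $|\Delta_{T(i)}(a_{T(i)})|<\vartheta$. So there is a first $h\in[i,T(i)]$ with $|\Delta_h(a_h)|<(H+1)\vartheta$. Each step $j$ with $i\le j<h$ is unmarked and satisfies

$$|X_{j+1}|\ge|\Delta_j(a_j)|-\vartheta\ge\tfrac H{H+1}|\Delta_j(a_j)|.$$

Thus $G_h$ holds. Summing (5) over $h$ proves the lemma. ∎

We next remove the restriction to good centers by averaging over the candidates. Let $x_h=\mathbb E_{f\sim w}\|\Delta_h^f\|$ and $\bar O_i=\mathbb E_{f\sim w}O_i^f$. The center $\bar a_h$ maximizes a function that is within $x_h$ of $Q_h^*(s_h,\cdot)$. Therefore

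$$\mathrm{gap}_h(s_h,\bar a_h)\le2x_h.\tag{6}$$

**Lemma B.5.** For every $i\ge h_0$, we have $\mathbb E[\bar O_i\mid\mathcal H_i]\ge\alpha x_i$.

*Proof.* For $l\ge i$, let $B_l$ be the event that $E_l$ holds and $\bar O_l<\eta x_l/2$. On $B_l$,

$$\mathbb E_{f\sim w}\Big[\|\Delta_l^f\|\,\mathbf 1\{E_l\text{ and }O_l^f<\eta\|\Delta_l^f\|\}\Big]>x_l/2.$$

By Lemma B.4, the left side has mean at most $x_l/(4H)$ given $\mathcal H_l$. Hence $\mathbb P(B_l\mid\mathcal H_l)\le1/(2H)$. Given $\mathcal H_i$, with probability at least $1/2$ none of the events $B_l$ occurs.

In that case, let $l$ be the last step in $(i,T(i)]$ whose center is not good. Set $l=i$ if there is no such step. Then $T(l)=T(i)$ and $E_l$ holds, so

$$\bar O_i\ge\bar O_l\ge\eta x_l/2.$$

If $l>i$, then (6) gives $x_l\ge\beta/2$. In both cases $x_l\ge\beta x_i/2$, because $x_i\le1$. Thus $\bar O_i\ge\eta\beta x_i/4$ with probability at least $1/2$. ∎

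### B.3 Proof of Theorem B.1

Fix episode $n$ and condition on the earlier episodes. Write $g=g^\circ$ and $\chi_h=\chi_h(f,g)$.

*Step 1: the score of one transition.* We have $|\delta_h^g-\delta_h^*|\le2\zeta$ and

$$\chi_h(\delta_h^f+\delta_h^g)=\chi_h(\delta_h^f-\delta_h^g)+2\chi_h\delta_h^g.$$

At an unmarked step, the first term on the right is $|\delta_h^f-\delta_h^g|\ge e_h^f-2\zeta$, by (2). At a chance state, it is at least

$$|(f_h-g_h)(s_h,a_h)|-|(V^f_{h+1}-V^g_{h+1})(s_{h+1})|\ge e_h^f-\|\Delta_{h+1}^f\|-2\zeta.$$

In both cases,

$$\chi_h(\delta_h^f+\delta_h^g)\ge e_h^f-\mathbf 1\{\text{chance at }h\}\|\Delta_{h+1}^f\|+2\chi_h\delta_h^*-6\zeta.\tag{7}$$

At a chance state, $\chi_h$ depends only on $(s_h,a_h)$, so $\mathbb E[\chi_h\delta_h^*\mid\mathcal H_h]=0$. At an unmarked step the reward cancels in $\delta_h^f-\delta_h^g$, so $\chi_h$ depends only on $(s_h,a_h,s_{h+1})$. There (3) gives $\mathbb E[\chi_h\delta_h^*\mid\mathcal H_h]\ge-\zeta$.

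*Step 2: the score of one episode.* For $j=0,\dots,c$, let stretch $j$ consist of the steps $h\ge h_0$ with $j_h=j$. A nonempty stretch has the form $[i,T(i)]$, and the event that it starts at $i$ is determined by $\mathcal H_i$.

Let $y_j$ be the expectation of $x_i$ at the first step of stretch $j$, where an empty stretch contributes zero. Put $y_{c+1}=0$. Stretch $c$ contains no chance state, and $\Delta^f_{H+1}=0$.

Multiply (7) by $\alpha^{c-j_h}\le1$, sum over $h$, and average over $f\sim w_n$. Applying Lemma B.5 to each stretch gives

$$\mathbb E\sum_fw_n(f)U_n(f,g^\circ)\ge\sum_{j=0}^c\alpha^{c-j}(\alpha y_j-y_{j+1})-8H\zeta=\alpha^{c+1}y_0-8H\zeta.$$

The step $h_0$ is uniform and is reached by following $\pi^n$. So (1) and (6) give $y_0\ge\mathrm{sub}(\pi^n)/(2H)$. Writing $\Gamma_n(g')=\sum_fw_n(f)U_n(f,g')$, we obtain

$$\mathbb E\,\Gamma_n(g^\circ)\ge\frac{\alpha^{c+1}}{2H}\,\mathrm{sub}(\pi^n)-8H\zeta.\tag{8}$$

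*Step 3: summing over episodes.* Since $U_n$ is antisymmetric, $\Gamma_n$ has mean zero under $w_n$. Also $|\Gamma_n|\le4H$. Hoeffding's lemma bounds the normalizing constant of each update by $\exp(8\lambda^2H^2)$. As $w_{N+1}(g^\circ)\le1$, on every sample path

$$\lambda\sum_{n=1}^N\Gamma_n(g^\circ)\le\log|\mathcal F|+8N\lambda^2H^2.$$

Our choice of $\lambda$ gives $\sum_n\Gamma_n(g^\circ)\le6H\sqrt{N\log|\mathcal F|}$. This also holds when $|\mathcal F|=1$, since then $\Gamma_n=0$. Take expectations, use (8), and divide by $N$. ∎

## Appendix C. Omitted Constructions and Proofs in Subsection 4.1

**Construction of the reward functions.** Let $j=\lfloor(p-1)/2\rfloor$. For $u\in\{\pm m^{-1/2}\}^m$, define

$$g_u(a)=\langle u,a\rangle^{2j}\,\frac{1+\langle u,a\rangle}2.$$

This polynomial has degree at most $p$, takes values in $[0,1]$ on the unit ball, and equals 1 at $a=u$. For uniform $u$, the odd moments of $\langle u,a\rangle$ vanish. Khintchine's inequality gives $\mathbb E\langle u,a\rangle^{2j}\le(2j-1)!!/m^j$. Hence

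$$\mathbb E_u\,g_u(a)\le1/B\qquad\text{for every }a\in\mathcal A.\tag{9}$$

**MDP constructions.** Draw hidden vectors $u_1,\dots,u_H$ independently and uniformly. The state records all earlier actions. At a chance step $h$, the environment also draws $\xi_h$ uniformly from $[0,1]$ and records it in the next state. The transitions do not depend on the hidden vectors.

Put $z_h=g_{u_h}(a_h)$ at unmarked steps and $z_h=\mathbf 1\{\xi_h\le g_{u_h}(a_h)\}$ at chance steps. In both families, $\mathcal F$ consists of the optimal Q-functions for all choices of the hidden vectors.

Suppose an episode is played by a strategy that is independent of the hidden vectors. Average first over these vectors, and then over the trajectory from its last step backward. By (9),

$$\mathbb E[z_1\cdots z_h]\le B^{-h}.\tag{10}$$

*Proof of Theorem 4.6(1).* Let the chance steps be $t+1,2(t+1),\dots,c(t+1)$. The only reward is paid at step $H$ and is Bernoulli with mean $z_1\cdots z_H$. Then

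$$Q_h^*(s,a)=z_1\cdots z_{h-1}\,g_{u_h}(a),\qquad V_1^*=1.$$

Unmarked transitions are deterministic, and runs of unmarked steps have length at most $t$. So both assumptions hold.

Couple the algorithm with a reference run in which every reward is reported as zero. The reference run is independent of the hidden vectors. By (10), the two runs differ with probability at most $NB^{-H}$. The output of the reference run has average value at most $B^{-H}$. The average suboptimality is therefore at least $1-(N+1)B^{-H}$, which proves the claim. ∎

*Proof of Theorem 4.6(2).* Let steps $1,\dots,H-1$ be chance steps, and let $\mu=1/(10H)$. Every step pays $\mu(1-|a|^2)$. Step $H$ also pays a bonus $\frac12z_1\cdots z_{H-1}$. Each reward is a deterministic function of the current state and action.

Put $b_h=\frac12-\mu(H-1-h)$, so that $b_h\ge4\mu$. We claim that for $h<H$,

$$Q_h^*(s,a)=\mu(H-h)+\mu(1-|a|^2)+z_1\cdots z_{h-1}\,b_h\,g_{u_h}(a).\tag{11}$$

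At step $H$ the gap is $\mu|a|^2$, and (11) follows for $h=H-1$. Suppose that (11) holds at step $h$. If $z_1\cdots z_{h-1}=0$, the gap is again $\mu|a|^2$. Otherwise, use $1-g_{u_h}(a)\ge(1-\langle u_h,a\rangle)/2$ to get

$$Q_h^*(s,u_h)-Q_h^*(s,a)\ge2\mu(1-\langle u_h,a\rangle)-\mu(1-|a|^2)=\mu|a-u_h|^2.$$

Hence $V_h^*(s)=\mu(H-h+1)+z_1\cdots z_{h-1}(b_h-\mu)$, which gives (11) at step $h-1$. The same calculation shows that there are no ties. It also shows that $Q^*$ takes values in $[0,1]$ and that $V_1^*\ge1/2$.

Couple the algorithm with a reference run in which the bonus is reported as zero. As in part 1, its output earns the bonus with average probability at most $(N+1)B^{-(H-1)}$. The other rewards total at most $1/10$. The average suboptimality is therefore at least $\frac25-\frac12(N+1)B^{-(H-1)}$, which proves the claim. ∎

## Appendix D. Technical claims

**Claim D.1.** Let $\emptyset\ne Z'\subseteq Z$ be definable in an o-minimal expansion of the real field. If $Z'$ has empty interior relative to $Z$, then $\dim Z'<\dim Z$.

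*Proof.* The set $Y=Z\setminus Z'$ is dense in $Z$, so $Z'\subseteq\overline Y\setminus Y$. Every nonempty definable set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$ [vdD98, Chapter 4, Theorem 1.8]. ∎

**Claim D.2 (Remez inequality [BG73]).** Let $C\subset\mathbb R^m$ be a convex body, let $a$ be uniform on $C$, and let $q\not\equiv0$ be a polynomial of degree at most $p$. For every $x>0$,

$$\mathbb P\big(|q(a)|\le x\sup\nolimits_C|q|\big)\le4m\,x^{1/p}.$$

**Claim D.3 (Markov and Chebyshev inequalities [BE95]).** Let $q$ be a univariate polynomial of degree at most $p$, and let $0<\tau\le1$. Then

$$\sup_{[0,1]}|q'|\le2p^2\sup_{[0,1]}|q|,\qquad \sup_{[0,1]}|q|\le(4/\tau)^p\sup_{[0,\tau]}|q|.$$

**Claim D.4.** Let $\mathbb P(Z>y)=y^{-1/4}$ for $y\ge1$. For every complex $z\ne0$,

$$\mathbb E|1-Z/z|^{-1/2}\le1.$$

*Proof.* Since $|1-Z/z|\ge\big|1-Z/|z|\big|$, we may assume $z>0$. A change of variables gives

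$$\mathbb E|1-Z/z|^{-1/2}-1=\tfrac14z^{-1/4}J(1/z),\qquad J(x)=\int_x^\infty\big(|1-u|^{-1/2}-1\big)u^{-5/4}\,du.$$

The integrand is nonnegative for $u\le2$ and negative for $u>2$. So $J\le0$ on $[2,\infty)$, and $J$ is nonincreasing on $(0,2]$. It remains to show that $J(x)\to0$ as $x\to0$.

Substitute $u=1/v$ on $(1,\infty)$. For $x<1/2$ this gives

$$J(x)=\int_x^1\frac{v^{-5/4}+v^{-1/4}}{\sqrt{1-v}}\,dv+\int_0^x\frac{v^{-1/4}}{\sqrt{1-v}}\,dv-4x^{-1/4}.$$

The first integrand is the derivative of $-4v^{-1/4}\sqrt{1-v}$. Therefore

$$J(x)=4x^{-1/4}\big(\sqrt{1-x}-1\big)+O(x^{3/4}),$$

which tends to zero. ∎
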